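# ON WELL-POSED SYNTHESIS OF STOCHASTIC OPTIMAL CONTROL LAWS

Claude

*Autonomous unpublished manuscript*

**§ 1. Introduction.** Consider the controlled equation

$$dX(t)=\beta(t,X,U(t))\,dB(t)+\alpha(t,X,U(t))\,dt,\qquad X(0)=x. \tag{1.1}$$

The control $U$ is non-anticipative, with values in a compact set $\Gamma$. The coefficients are continuous in the control and Lipschitz in the past of $X$. We want to minimize $E\Phi(X)$. The synthesis problem asks for a function $v$ of the observed path such that the optimum is produced by the closed loop equation

$$dX(t)=\beta(t,X,v(t,X))\,dB(t)+\alpha(t,X,v(t,X))\,dt,\qquad X(0)=x. \tag{1.2}$$

Following Fleming and Nisio [5] and Beneš [1], Nisio [15, Theorems 2 and 5] proved that an optimal control exists for lower semi-continuous $\Phi\ge0$. She assumed Roxin's convexity condition, and that $\beta$ is either free of the control or uniformly positive definite. For controlled $\beta$ she obtained a synthesis only in a weak sense: the optimal response is *one* solution of an equation (1.2) [15, Theorem 6]. Later compactness methods admit degenerate controlled $\beta$ and, for diffusions, give Markovian policies [4], [6]; see [2] for path-dependent coefficients. There too, a feedback comes with a selected solution, and in [16] it comes with a set of solutions.

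This is a real restriction. Take $dX=U\,dB$ with $\Gamma=[1,2]$, and let $v(t,X)^2$ be the left derivative of the quadratic variation of $X$. Then *every* response solves (1.2), so this one feedback is "optimal" for every cost and determines nothing. Even a Markovian, uniformly elliptic equation with measurable coefficients may have several laws in dimension three or more [14]. To my knowledge, optimal feedbacks with a unique law have been obtained only under extra hypotheses: when Girsanov's transformation applies [1], [3], [15], for nondegenerate diffusions in low dimension (see [12]), or when the optimal policy has some regularity.

We shall solve the synthesis problem with uniqueness in law. Our standing assumptions are (A.1)–(A.3) of § 2, which involve neither ellipticity nor convexity. In § 5 we prove:

> *For every Borel cost $\Phi\geq 0$ and every admissible control, there is a feedback $v$ of no greater cost such that (1.2) has a solution and all its solutions have the same law.*

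We also determine exactly which laws come from such feedbacks. The proof uses a decomposition of the laws of responses (§ 3) and a dichotomy for their behaviour immediately after a given time (§ 4).

In § 6 we deduce that an optimal feedback of this kind exists for every lower semi-continuous $\Phi\ge0$, under a condition (B) weaker than Roxin's. When the rank of $\beta$ is constant, (B) is also necessary for optimal controls to exist for all bounded uniformly continuous costs. This contains Theorems 2 and 5 of [15] and strengthens their conclusion.

Our feedbacks are only Borel measurable, use the whole past, and are built for the given $x$. In § 7 we show that one cannot ask for a strong solution in general.

We now fix definitions and notation. $C_n$ is the space of continuous paths $[0,\infty)\to R^n$, with coordinate process $X$ and $\mathcal F_t=\sigma(X(r),r\le t)$. Stopping times and martingales on $C_n$ refer to $(\mathcal F_{t+})$. Put $f^t=f(\cdot\wedge t)$ and $\|f\|_t=\sup_{r\le t}|f(r)|$.

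A function of $(t,f)$ is *non-anticipative* if it is Borel and depends only on $(t,f^t)$. These are exactly the predictable functions. A *feedback* is a non-anticipative function with values in $\Gamma\subset R^m$.

An *admissible system* $(B,U)$ consists of a $d$-dimensional Brownian motion and a progressively measurable $\Gamma$-valued process on some filtered probability space. Solutions of (1.2) are weak solutions. A feedback is **well-posed** if (1.2) has a solution on $[0,\infty)$ and, for every $T$, all solutions on $[0,T]$ have the same law.

For a symmetric matrix $a\ge0$, we write $a^+$ for its pseudo-inverse and $\pi_a$ for the orthogonal projection on its kernel.

**§ 2. Responses and their characteristics.** Throughout, $\alpha$ is an $n$-vector, $\beta$ is an $n\times d$ matrix, and for some increasing finite function $L$,

(A.1) $\alpha,\beta$ are non-anticipative in $(t,f)$ and continuous in $u$;

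(A.2) $|\alpha(t,f,u)-\alpha(t,g,u)|+|\beta(t,f,u)-\beta(t,g,u)|\le L(t)\|f-g\|_t$;

(A.3) $|\alpha(t,0,u)|+|\beta(t,0,u)|\le L(t)$.

For each admissible system and each $(s,f)$, the equation in (1.1) has a pathwise unique solution after time $s$ with $X^s=f^s$. We call it the *response from* $(s,f)$. Let $\mathcal P_{s,f}$ be the set of laws of these responses, and $\mathcal P=\mathcal P_{0,x}$.

Fix $u_0\in\Gamma$, and let $R_{s,f}$ be the law of the response to the constant control $u_0$. It depends only on $(s,f^s)$, and by Gronwall's lemma it is weakly continuous in $(s,f)$.

Put $A=\beta\beta^*$ and
$$K(t,f)=\{(A(t,f,u),\alpha(t,f,u)):u\in\Gamma\}.$$

A law has *characteristics $(a,b)$ from $(s,f)$* if $X^s=f^s$ a.s. and $M(t)=X(t)-X(s)-\int_s^tb\,dr$ is a local martingale with covariation $\int_s^ta\,dr$. It *solves $v$ from $(s,f)$* if its characteristics are $(A,\alpha)(t,X,v(t,X))$. When no starting point is named, it is $(0,x)$.

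For sets $S(t,f)$, let $\mathcal L(S)$ be the set of laws whose characteristics lie in $S(t,X)$ almost everywhere. By the Burkholder and Gronwall inequalities, every law in $\mathcal L(\operatorname{conv}K)$ satisfies

$$E\|X\|_T^4\le C_T,\qquad E|X(t)-X(r)|^4\le C_T|t-r|^2\quad(r,t\le T). \tag{2.1}$$

Similar bounds hold from $(s,f)$. We shall use the following standard facts.

(F1) A continuous semimartingale with characteristics $(A,\alpha)(t,X,U(t))$ is a response to $U$ on an extension of its probability space [7, Ch. II, § 7]. So the laws solving $v$ are the laws of solutions of (1.2). Only $R_{s,f}$ solves $u_0$ from $(s,f)$.

(F2) Let $Q$ solve $v$, and let $\sigma$ be a stopping time. Almost surely on $\{\sigma<\infty\}$, the conditional law given $(\sigma,X^\sigma)=(s,f^s)$ solves $v$ from $(s,f)$ and gives mass one to $\{\sigma=s\}$. (Test the martingale identities on rational intervals $[r,t]$, on the event $\{\sigma<r\}$.) Conditioning on an event of $\mathcal F_{s+}$ preserves characteristics from $(s,f)$.

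(F3) There is a non-anticipative $\hat a\ge0$ such that $\hat a(t,X)\,dt=d\langle X\rangle_t$ after the starting time, for all the processes above (compare [10]). Indeed, dyadic quadratic variations converge almost surely by the moment bounds, and one takes their left derivative.

(F4) Let $h$ be adapted, with locally bounded paths. On each dyadic interval $(i2^{-l},(i+1)2^{-l}]$, let $h^{(l)}$ be the mean of $h$ over the preceding one, and $0$ if $i=0$. Then $h^{(l)}\to h$ in $L^2_{\rm loc}(dt)$ on each path. Hence the elementary integrals $\int h^{(l)}dX$ converge to $\int h\,dX$ locally uniformly in probability.

(F5) A Borel subset of a product of Polish spaces with $\sigma$-compact sections has a Borel projection and a Borel selection [11, Theorem 18.18]. Composing with $(t,f)\mapsto(t,f^t)$ makes our selections non-anticipative.

(F6) A law $P$ has the *representation property* if every $\xi\in L^2(P)$ equals $E\xi+\int_0^\infty H\cdot dM$ for a predictable $H$ with $E\int H\cdot aH\,dt<\infty$. By the theorem of Jacod and Yor [9], [8, III.4.29], this holds if and only if $P$ is an extreme point of the set of laws with the same characteristics $(a,b)$.

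A *mixture* is a law $\int Q\,\mu(dQ)$, where $\mu$ is a probability measure on the space of laws. The next lemma is of a known type; see [2] for (b) and [21] for (c).

LEMMA. *Let $S(t,f)\subset\operatorname{conv}K(t,f)$ be non-empty, compact and convex, with a non-anticipative support function. Put*
$$H_\varphi(t,f)=\max_{(a,b)\in S(t,f)}\Big\{b\cdot\nabla\varphi(f(t))+\tfrac12\operatorname{tr}(a\nabla^2\varphi)\Big\}.$$

*(a) In any filtration, a continuous adapted $X$ with $E\|X\|_T^4<\infty$ for all $T$ has characteristics in $S$ if and only if $\varphi(X(t))-\int_0^tH_\varphi\,dr$ is a supermartingale for every polynomial $\varphi$ of degree at most two with rational coefficients.*

*(b) $\mathcal L(\operatorname{conv}K)$ is compact.*

*(c) Every law in $\mathcal L(S)$ is a mixture of extreme points of $\mathcal L(S)$.*

*Proof.* (a) Necessity is Itô's formula. Conversely, the choices $\varphi(y)=\pm y_i$ show that $X$ is a semimartingale with absolutely continuous drift. The choices $\varphi(y)=y_i^2$ then show that $\langle X\rangle$ is absolutely continuous. By Itô's formula, almost everywhere,
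$$b\cdot\nabla\varphi(X(t))+\tfrac12\operatorname{tr}(a\nabla^2\varphi)\le H_\varphi\quad\text{for all these }\varphi.$$
The pairs $(\nabla\varphi(X(t)),\nabla^2\varphi)$ are dense, so $(a,b)\in S$.

(b) By (a), $\mathcal L(S)$ is described by $X(0)=x$, the bounds $E\|X\|_T^4\le C_T$ for integer $T$, and countably many inequalities $EF_i\le0$. Here $F_i$ is an increment, over a rational interval $[r,t]$, of a process in (a), multiplied by a bounded continuous non-negative $\mathcal F_r$-measurable function. We have $|F_i|\le c_i(1+\|X\|_{T_i}^2)$. When $S=\operatorname{conv}K$, each $F_i$ is continuous by (A.2). Now (2.1) gives tightness and uniform integrability.

(c) Map the paths starting at $x$ into $R^{\mathbb N}$, using as coordinates the values $f(r)$ at rational times, the norms $\|f\|_T$ and the $F_i(f)$. This is a Borel injection, so its image $Y$ is Borel.

On the closure of $Y$, each coordinate is bounded by a constant times one plus the square of a norm coordinate. Therefore the probability measures on $\overline Y$ satisfying the inequalities in (b) form a compact convex metrizable set. Apply Choquet's theorem to the image of the given law. This image is carried by $Y$, hence so are almost all its extreme components. They are therefore images of extreme points of $\mathcal L(S)$. ∎

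**§ 3. Laws of responses.** We convexify $K$ only in the directions of the noise. Let $K^\flat(t,f)$ be the set of pairs $(a,\sum_i\lambda_ib_i)$, where the sum is a finite convex combination and
$$(a,b_i)\in K(t,f),\qquad b_i-b_j\in\operatorname{range}a\quad\text{for all } i,j.$$
Thus $K\subset K^\flat\subset\operatorname{conv}K$.

THEOREM 1. *Under (A.1)–(A.3), the following are equivalent.*

*(a) $P\in\mathcal P$.*

*(b) $P\in\mathcal L(K^\flat)$.*

*(c) $P$ is a mixture of laws, each of which solves some feedback and has the representation property.*

That a drift can be hidden in the noise is known in special cases; see [17].

For non-anticipative $a\ge0$ and $b$, put
$$\Gamma_{a,b}(t,f)=\{u\in\Gamma:\ A(t,f,u)=a,\ \pi_a(\alpha(t,f,u)-b)=0\},$$
$$C(t,f)=\operatorname{conv}\alpha(t,f,\Gamma_{a,b}).$$
The support function of $C$, equal to $-\infty$ where $C$ is empty, is
$$c(t,f,p)=\inf_j\max_{u\in\Gamma}\{p\cdot\alpha-j|A-a|-j|\pi_a(\alpha-b)|\}.$$
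It is non-anticipative, and

$$(a,b)\in K^\flat\iff b\in C\iff p\cdot b\le c(t,f,p)\ \text{ for all rational }p. \tag{3.1}$$

*Proof of Theorem 1.* (a) ⇒ (b). Let $X$ be a response to $U$. Its law has characteristics $a=\hat a$ and $b$, where $b(t,X)$ is a non-anticipative version of $E[\alpha(t,X,U(t))\mid X^t]$.

By (F4), the integral $\int\pi_a\,dX$ is the same in the given filtration and in that of $X$. It has no martingale part, so $\pi_a\alpha(t,X,U(t))=\pi_ab$ almost everywhere. Hence $U(t)\in\Gamma_{a,b}$, and so $p\cdot\alpha(t,X,U(t))\le c(t,X,p)$. Conditioning on $X^t$ gives (3.1).

(b) ⇒ (c). Replace the characteristics $(a,b)$ of $P$ by those of $u_0$ wherever (3.1) fails. Then $S=\{a\}\times C$ satisfies the hypotheses of the Lemma, and $P\in\mathcal L(S)$. It remains to examine an extreme point $Q$ of $\mathcal L(S)$. Let $q\in C$ be its drift.

Where $q$ is not extreme in $C$, select $z\ne0$ with $q\pm z\in C$. Elsewhere put $z=0$. Then $z\in\operatorname{range}a$. Let $\lambda=(2+|a^+z|)^{-1}$, and let $N$ be the $Q$-martingale $\int\lambda a^+z\cdot dM$, stopped when $|N|=1/2$.

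By Girsanov's theorem, $Q^\pm=(1\pm N(\infty))Q$ has drift $q\pm\lambda z/(1\pm N)$ before this stopping time, and $q$ after it. Since $\lambda/(1\pm N)\le1$, both laws belong to $\mathcal L(S)$. Their mean is $Q$, so $N=0$. Hence $z=0$ almost everywhere.

Thus $q$ is almost everywhere extreme in $C$, which implies $(a,q)\in K$. By (F5), $Q$ solves a feedback. All laws with characteristics $(a,q)$ lie in $\mathcal L(S)$, so (F6) gives the representation property.

(c) ⇒ (a). Let $P=\int Q\,\mu(dQ)$. Equip the pairs $(Q,f)$ with the measure $\mu(dQ)Q(df)$, and with the filtration generated by $X$ and, from time $0$, by $Q$. By part (a) of the Lemma, $X$ has characteristics in $\operatorname{conv}K$ in this filtration. By Fubini's theorem, applied to countably many martingale identities, their sections are the characteristics of $Q$ for almost every $Q$. So they lie in $K$ almost everywhere. Select a control by (F5) and apply (F1). ∎

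**§ 4. Germs of responses.** Immediately after a given time, either the control has no visible effect, or a suitable feedback can be told apart from $u_0$. We need this alternative in a measurable form. A subscript $s$ denotes a section at time $s$.

THEOREM 2. *Under (A.1)–(A.3), there are a feedback $w_1$ and Borel sets $D,\Delta\subset[0,\infty)\times C_n$, with $D_s,\Delta_s\in\mathcal F_{s+}$, such that the following hold for every $(s,f)$.*

*(i) If $R_{s,f}(D_s)=0$, every law in $\mathcal P_{s,f}$ is absolutely continuous with respect to $R_{s,f}$ on $\mathcal F_{s+}$.*

*(ii) $R_{s,f}(D_s\setminus\Delta_s)=0$.*

*(iii) If $Q$ solves, from $(s,f)$, a feedback equal to $w_1$ on some interval $(s,T]$ with $T>s$, then $Q(\Delta_s)=0$.*

Let $(a_0,b_0)=(A,\alpha)(t,f,u_0)$ and $\gamma_u=\alpha(t,f,u)-b_0$. Put
$$\Theta(t,f,u)=\sup_j\big\{j|A(t,f,u)-a_0|^2+\gamma_u\cdot(a_0+j^{-1}I)^{-1}\gamma_u\big\}.$$
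This is finite exactly when $A(t,f,u)=a_0$ and $\gamma_u\in\operatorname{range}a_0$. It then equals $\gamma_u\cdot a_0^+\gamma_u$.

The function $\Theta(t,f)=\sup_u\Theta(t,f,u)$ is non-anticipative. Either $\Theta(t,f,\cdot)$ is infinite on a non-empty open subset of $\Gamma$, or it is finite and continuous. So (F5) gives a feedback $w_1$ attaining the supremum. Define
$$D=\Big\{(s,f):\int_s^{s+\varepsilon}\Theta(r,f)\,dr=\infty\ \text{ for all }\varepsilon>0\Big\}.$$

Fix $(s,f)$, write $R=R_{s,f}$, and let
$$\rho=\inf\Big\{t>s:\int_s^t\Theta(r,X)\,dr>1\Big\}.$$
This is a stopping time. We have $\int_s^\rho\Theta\,dr\le1$ and $\{\rho=s\}=D_s$.

LEMMA 1. *For $P\in\mathcal P_{s,f}$, $\varepsilon>0$ and every open $O\in\mathcal F_{s+\varepsilon}$,*

$$P(O)\le\sqrt e\,\big(R(O)^{1/2}+R(\rho<s+\varepsilon)^{1/2}\big). \tag{4.1}$$

*Proof.* First let $P$ solve a step feedback. This means that $v(t,g)=v_i(g^{t_i})$ on $(t_i,t_{i+1}]$, for a fixed grid $s=t_0<t_1<\cdots\to\infty$. On successive intervals, (A.2) gives a strong solution and pathwise uniqueness, also up to any stopping time.

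Put $h=a_0^+\gamma_v1_{(s,\rho]}$. Almost everywhere on $(s,\rho]$ we have $A(t,X,v)=a_0$ and $a_0h=\gamma_v$. Moreover $\int h\cdot a_0h\,dt\le1$. So the stochastic exponential $Z$ of $\int h\cdot dM$ under $R$ satisfies $E^RZ(\infty)=1$ and $E^RZ(\infty)^2\le e$.

The law $Q=Z(\infty)R$ solves the feedback equal to $v$ up to $\rho$ and to $u_0$ afterwards. Realize it with a Brownian motion by (F1), and let $X'$ be the strong solution for $v$ driven by the same Brownian motion. Then $X'=X$ up to $\rho(X)$. Hence
$$P(O)\le Q(O)+Q(\rho<s+\varepsilon),$$
and the Schwarz inequality gives (4.1).

Next let $P$ come from an admissible control which is constant, equal to $U_i$, on each $(t_i,t_{i+1}]$. Given the whole past at $t_i$, the next piece of $X$ is the response from $(t_i,X)$ to the constant $U_i$. Realize the conditional law of $U_i$, given $(X^{t_i},U_0,\dots,U_{i-1})$, as a Borel function of these variables and of a fresh uniform variable. By induction the resulting process has law $P$. Freezing the uniform variables shows that $P$ is a mixture of laws of step feedbacks. So (4.1) holds.

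Finally, approximate a general $U$ by a Borel nearest point of $\Gamma$ to $U^{(l)}$. The responses converge, by (F4), continuity in $u$ and Gronwall's lemma. Since $O$ is open, (4.1) passes to the limit. ∎

Write $(a_1,b_1)=(A,\alpha)(t,f,w_1(t,f))$, and put
$$\gamma=b_0-b_1,\qquad h_j=1_{\{a_1=a_0\}}(a_0+j^{-1}I)^{-1}\gamma.$$
For an integrand $h$, put
$$\ell_k(h)=\int_s^{s+1/k}h\cdot(dX-b_1\,dr)-\frac12\int_s^{s+1/k}h\cdot a_1h\,dr.$$
For $h=h_j^{(l)}$ this is defined on every path, and is Borel in $s$ and the path. So we obtain Borel sets
$$\Delta^{k,j,l}=\Big\{\int_s^{s+1/k}|\hat a-a_1|\,dr>0\Big\}\cup\big\{\ell_k(h_j^{(l)})>k\big\},$$
whose sections at $s$ belong to $\mathcal F_{s+1/k}$.

LEMMA 2. *For each $k$ and $(s,f)$, there are $j,l$ such that $R_{s,f}(D_s\setminus\Delta_s^{k,j,l})\le2^{-k}$.*

*Proof.* Under $R$ we have $\hat a=a_0$ almost everywhere. So it suffices to consider the part $D'$ of $D_s$ on which $a_1=a_0$ almost everywhere in $[s,s+1/k]$. With integrals over this interval, put
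$$S_j=\int h_j\cdot\gamma\,dr,\qquad N_j=\int h_j\cdot dM,\qquad V_j=\int h_j\cdot a_0h_j\,dr\le S_j.$$
On $D'$ we have $S_j\uparrow\int\Theta\,dr=\infty$. Also
$$\ell_k(h_j)=N_j+S_j-\tfrac12V_j\ \ge\ \big(N_j+\tfrac14V_j\big)+\tfrac14S_j.$$
Since $E^R\exp(-N_j/2-V_j/8)\le1$, we have $R(N_j+V_j/4<-y)\le e^{-y/2}$ for all $j$ and $y$. Therefore $\ell_k(h_j)\to\infty$ in probability on $D'$. Take $j$ large, and then $l$ large by (F4). ∎

*Proof of Theorem 2.* Let $F\in\mathcal F_{s+}$ be $R$-null. By outer regularity on $C([0,s+\varepsilon])$, (4.1) gives $P(F)\le\sqrt e\,R(\rho<s+\varepsilon)^{1/2}$. As $\varepsilon\downarrow0$, the right side tends to $\sqrt e\,R(D_s)^{1/2}$. This proves (i).

Enumerate the pairs $(j,l)$, and for each $k$ choose the first pair satisfying Lemma 2. This choice is a Borel function of $(s,f^s)$. Let $\Delta^k$ consist of the points $(s,f)$ which belong to the set $\Delta^{k,j,l}$ chosen for them, and put $\Delta=\liminf_k\Delta^k$. Then $\Delta$ is Borel and $\Delta_s\in\mathcal F_{s+}$.

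Under any law starting from $(s,f)$, the chosen pairs are almost surely constant. So (ii) follows from the Borel–Cantelli lemma.

For $Q$ as in (iii) and $s+1/k\le T$, we have $\hat a=a_1$ almost everywhere on $[s,s+1/k]$. Moreover $\exp\ell_k(h_j^{(l)})$ is the terminal value of a positive local martingale starting at $1$. Hence $Q(\Delta^k_s)\le e^{-k}$, which proves (iii). ∎

**§ 5. Synthesis of well-posed feedbacks.** The following is our main theorem.

THEOREM 3. *Assume (A.1)–(A.3), and let $P$ solve a feedback $w$. Then $P$ is the law of a well-posed feedback $v$ if and only if $P$ has the representation property. In that case $v$ can be chosen so that $v(\cdot,X)=w(\cdot,X)$, $P$-almost surely.*

COROLLARY. *Under (A.1)–(A.3), $\mathcal P$ is exactly the set of mixtures of laws of well-posed feedbacks. For every Borel $\Phi:C_n\to[0,\infty]$ and every admissible control, some well-posed feedback has no greater cost. In particular, whenever an optimal control exists, there is an optimal well-posed feedback.*

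The Corollary follows from Theorems 1 and 3, since the cost of a mixture is the mean of the costs of its components.

To prove Theorem 3, we first construct a stopping time which detects any departure from $P$. We then use Theorem 2 to make such a departure impossible.

LEMMA 1. *Let $P$ solve $w$ and have the representation property. There is a stopping time $\tau$, with $P(\tau=\infty)=1$, having the following property. If $T>0$ and $Q$ solves a feedback equal to $w$ up to $\tau\wedge T$, then*

$$Q(F\cap\{t<\tau\})\le P(F)\qquad(t\in(0,T)\text{ rational},\ F\in\mathcal F_t), \tag{5.1}$$

*and for every stopping time $\kappa$,*

$$Q(\kappa<\tau\wedge T)\le P(\kappa<T). \tag{5.2}$$

*Proof.* The process $M=X-x-\int\alpha(r,X,w(r,X))\,dr$ is defined on every path. For rational $t>0$, fix a countable algebra $\mathcal A_t$ generating $\mathcal F_t$.

For $F\in\mathcal A_t$, the martingale $P(F\mid\mathcal F_{r+})$, $r\le t$, is $P(F)$ plus a stochastic integral with respect to $M$. By Doob's inequality, it is the $P$-almost sure uniform limit of processes
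$$N^k=P(F)+\int H^k\cdot dM,$$
where the $H^k$ are bounded, elementary and $(\mathcal F_r)$-adapted. These processes are also defined on every path.

Let $G_t\in\mathcal F_t$ be the set of paths on which, for every $F\in\mathcal A_t$,
$$N^k(t)\to1_F\qquad\text{and}\qquad\liminf_k\,\min_{r\le t}N^k(r)\ge0.$$
Then $P(G_t)=1$. Put
$$\tau(f)=\inf\{t>0\text{ rational}:f\notin G_t\}.$$
We have $\{\tau<t\}\in\mathcal F_t$ for all $t$, and $P(\tau=\infty)=1$.

Let $t<T$ be rational and $F\in\mathcal A_t$. Under $Q$, the process $N^k(\cdot\wedge\tau\wedge t)$ is a continuous local martingale. For $0<\varepsilon<1$, the probability that it reaches $[1-\varepsilon,\infty)$ before $-\varepsilon$ is therefore at most $P(F)+\varepsilon$. On $F\cap\{t<\tau\}$, this event occurs for all large $k$. Fatou's lemma gives (5.1) on $\mathcal A_t$, and the monotone class theorem extends it to $\mathcal F_t$.

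Let $\kappa_l$ be the first multiple of $2^{-l}$ strictly greater than $\kappa$, so that $\{\kappa_l=t\}\in\mathcal F_t$. Summing (5.1) over these events gives $Q(\kappa_l<\tau\wedge T)\le P(\kappa<T)$. Let $l\to\infty$ to get (5.2). ∎

*Proof of Theorem 3.* If $v$ is well-posed with law $P$, no other law has the characteristics given by $v$. So (F6) gives the representation property.

Conversely, take $\tau$ from Lemma 1, and $w_1,D,\Delta$ from Theorem 2. Define

$$v(t,f)=\begin{cases}w(t,f),&t\le\tau(f),\\ w_1(t,f),&t>\tau(f),\ f\in\Delta_{\tau(f)},\\ u_0,&t>\tau(f),\ f\notin\Delta_{\tau(f)}.\end{cases} \tag{5.3}$$

This function is Borel. Suppose $f^t=g^t$ and $\tau(f)=s<t$. Then $\tau(g)=s$ and $\Delta_s\in\mathcal F_t$, so $v(t,f)=v(t,g)$. Hence $v$ is a feedback. Since $P(\tau=\infty)=1$, the law $P$ solves $v$.

Take any solution of (1.2) on $[0,T]$, continue it with the control $u_0$, and call its law $Q$. We must show that $Q=P$ on $\mathcal F_T$. Put
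$$\mathcal T=\{(s,f):\ s<T,\ R_{s,f}(D_s)=0,\ R_{s,f}(\tau=s)=1\}.$$
This set is Borel and depends only on $(s,f^s)$, so it is predictable. Since $\{\tau=s\}\in\mathcal F_{s+}$, Theorem 2 (i) shows that

$$(s,f)\in\mathcal T,\quad P'\in\mathcal P_{s,f}\quad\Longrightarrow\quad P'(\tau=s)=1. \tag{5.4}$$

*Step 1. We have $(\tau,X)\in\mathcal T$, $Q$-almost surely on $\{\tau<T\}$.*

Let $Q'$ be the conditional law given $(\tau,X^\tau)=(s,f^s)$ with $s<T$, as in (F2). If $Q'(\Delta_s)>0$, then by (5.3) the law $Q'(\,\cdot\mid\Delta_s)$ solves, from $(s,f)$, a feedback equal to $w_1$ on $(s,T]$. This contradicts Theorem 2 (iii). So $Q'(\Delta_s)=0$.

By (5.3) again, $Q'$ solves $u_0$, and thus $Q'=R_{s,f}$. It follows that $R_{s,f}(\tau=s)=1$ and $R_{s,f}(\Delta_s)=0$. Theorem 2 (ii) then gives $R_{s,f}(D_s)=0$.

*Step 2. We have $Q(\tau<T)=0$.*

Suppose not. By Step 1 and the predictable section theorem [8, Ch. I, § 2b], applied under $(P+Q)/2$, there is a predictable time $\sigma$ with graph in $\mathcal T$ and $Q(\sigma<\infty)>0$.

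Condition $P$ and $Q$ on $(\sigma,X^\sigma)$. By (F1), (F2) and (5.4), we have $\tau=\sigma<T$ on $\{\sigma<\infty\}$, almost surely under both laws. Hence $P(\sigma<\infty)=0$. Also $(0,x)\notin\mathcal T$, by (5.4) applied to $P$. So $\sigma>0$ almost surely under both laws.

As $\sigma$ is predictable, there are stopping times $\sigma_k\uparrow\sigma$ with $\sigma_k<\sigma$, $(P+Q)$-almost surely. By (5.2),
$$Q(\sigma<\infty)\le Q(\sigma_k<\tau\wedge T)\le P(\sigma_k<T).$$
The last term tends to $0$, since $\sigma=\infty$ $P$-almost surely. This is a contradiction.

*Step 3.* By Step 2 and (5.1), $Q\le P$ on $\mathcal F_t$ for every rational $t<T$. Both are probability measures, so they agree on these $\sigma$-algebras. By continuity of the paths, they agree on $\mathcal F_T$. ∎

**§ 6. Existence of optimal controls.** We now decide when the optimum is attained for all costs. A compactness criterion for convex sets of Lévy triplets, where the obstruction comes from jumps, is given in [13].

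THEOREM 4. *Under (A.1)–(A.3), the following are equivalent.*

*(i) $\mathcal P$ is closed.*

*(ii) For every lower semi-continuous $\Phi:C_n\to[0,\infty]$, some well-posed feedback is optimal among all admissible controls.*

*(iii) For every $T$ and every bounded $\Phi$ which is uniformly continuous for $\|\cdot\|_T$, an optimal admissible control exists.*

Let $\mathcal R$ be the smallest closed set of paths carrying every law in $\mathcal P$. We introduce the condition

(B) for almost every $t$, the set $K^\flat(t,f)$ is convex for all $f\in\mathcal R$.

THEOREM 5. *Under (A.1)–(A.3), condition (B) implies (i)–(iii). If the rank of $\beta(t,f,u)$ does not depend on $(f,u)$, then (B) is equivalent to them.*

Condition (B) holds under Roxin's condition, which says that $K$ is convex. It also holds when $\beta$ is invertible and free of the control, the situation in which Davis [3] removed convexity.

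LEMMA 1. *If $P_0\in\mathcal L(\operatorname{conv}K)\setminus\mathcal P$, there are $T$ and a bounded $\mathcal F_T$-measurable $\Psi\ge0$ such that $E^{P_0}\Psi>\sup_{P\in\mathcal P}E^P\Psi$.*

*Proof.* Let $(a,b)\in\operatorname{conv}K$ be the characteristics of $P_0$. By Theorem 1 and (3.1), there are $p$, $\delta>0$ and $T$ for which
$$J=\{(t,f):t\le T,\ c(t,f,p)\le p\cdot b-\delta\}$$
has positive $dt\times P_0$ measure. On $[0,T]$, consider the processes
$$G=\int1_J\,\big(p\cdot dX+(\delta-p\cdot b)\,dt\big),\qquad\Pi=\int\pi_a\,(dX-b\,dt).$$
Under $P_0$ we have $\Pi=0$.

Approximate the integrals against $dX$ as in (F4), along a subsequence which converges uniformly $P_0$-almost surely. Let $N\in\mathcal F_T$ be the set of paths on which these approximations converge uniformly, the limit for $\Pi$ is zero, and $\hat a=a$ for almost all $t\le T$. Then $P_0(N)=1$. On $N$, the pathwise limits agree almost surely with $G$ and $\Pi$ for any response as well.

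For $\Lambda>0$, let $\kappa$ be the minimum of $T$ and the first time at which $|G|=\Lambda$. Using the pathwise limit, put
$$\Psi=1_N\,(\Lambda+G(\kappa)).$$
For large $\Lambda$,
$$E^{P_0}\Psi=\Lambda+\delta E^{P_0}\int_0^\kappa1_J\,dt>\Lambda.$$

Now let $X$ be a response to $U$. On $\{X\in N\}$ we have $A(t,X,U(t))=a$ for almost all $t\le T$. So the martingale part of $\Pi$ vanishes on this event. Hence so does its drift, and $U(t)\in\Gamma_{a,b}$ for almost all $t\le T$. The stopping time
$$\zeta=\inf\Big\{t:\int_0^t1_{\{U\notin\Gamma_{a,b}\}}\,dr>0\Big\}$$
is therefore at least $T$ on $\{X\in N\}$.

Before $\zeta$, the drift of $G$ is non-positive, by the definition of $J$. Consequently
$$E\Psi(X)\le E[\Lambda+G(\kappa\wedge\zeta)]\le\Lambda.\qquad∎$$

We also need Simons' inequality [18]. Let $(g_k)$ be a uniformly bounded sequence of functions on a set, and suppose that every countable convex combination of them attains its supremum. Then
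$$\sup\,\limsup_kg_k\ \ge\ \inf\{\sup g:\ g\in\operatorname{conv}\{g_k\}\}.$$

*Proof of Theorem 4.* By Theorem 1 and the Lemma of § 2, the closure $\overline{\mathcal P}$ is a compact subset of $\mathcal L(\operatorname{conv}K)$. The map $P\mapsto E^P\Phi$ is lower semi-continuous when $\Phi$ is. So (i) and the Corollary of Theorem 3 give (ii). Clearly (ii) implies (iii).

Assume (iii), and suppose that $P_0\in\overline{\mathcal P}\setminus\mathcal P$. Take $\Psi$ from Lemma 1. By Lusin's theorem, we may multiply $\Psi$ by the indicator of a compact subset of $C([0,T])$, so that it becomes upper semi-continuous and the strict inequality persists. Then $\Psi$ is the decreasing limit of uniformly bounded functions $\psi_k$ which are Lipschitz for $\|\cdot\|_T$.

Countable convex combinations of the $\psi_k$ are bounded and uniformly continuous. By (iii), Simons' inequality applies on $\mathcal P$ to $g_k(P)=E^P\psi_k$. Every $\psi\in\operatorname{conv}\{\psi_k\}$ is continuous and at least $\Psi$, so
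$$\sup_{\mathcal P}E^P\psi\ge E^{P_0}\psi\ge E^{P_0}\Psi.$$
We conclude that $\sup_{\mathcal P}E^P\Psi\ge E^{P_0}\Psi$, a contradiction. ∎

*Proof of Theorem 5.* Every law in $\overline{\mathcal P}$ is carried by $\mathcal R$ and belongs to $\mathcal L(\operatorname{conv}K)$. Under (B) it therefore belongs to $\mathcal L(K^\flat)=\mathcal P$.

Now assume the rank condition. The map $a\mapsto\pi_a$ is continuous on matrices of a fixed rank. So Carathéodory's theorem and the compactness of $\Gamma$ show that $K^\flat(t,\cdot)$ has a closed graph for each $t$.

Let $\nu$ range over the convex combinations, with rational weights, of point masses at a countable dense subset of $\Gamma$. Write $(A,\alpha)(t,f,\nu)$ for the corresponding average.

Suppose that (B) fails. By the closed graph property and countability, there are one $\nu$, one $g\in\mathcal R$, one $r>0$ and a set $I$ of positive outer measure such that

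$$(A,\alpha)(t,f,\nu)\notin K^\flat(t,f)\qquad\text{whenever }t\in I,\ \|f-g\|_t<r. \tag{6.1}$$

Put $s=\sup\{t:I\cap[0,t]\text{ is null}\}$. Then $I\cap(s,s+\varepsilon)$ has positive outer measure for every $\varepsilon>0$.

Since $g\in\mathcal R$, some response satisfies $\|X-g\|_s<r$ with positive probability. Use its control up to time $s$. Afterwards use a deterministic control of period $1/k$, which spends the fraction $\nu(\{u\})$ of each period at $u$. Let $P_0\in\overline{\mathcal P}$ be a limit point of the resulting laws as $k\to\infty$.

After $s$, the time integrals of the generators, applied to quadratic polynomials, converge on each path to those given by $\nu$. By (A.2) the convergence is uniform on compact sets of paths. With (2.1), this shows that $P_0$ has characteristics $(A,\alpha)(t,X,\nu)$ after $s$.

On the event $\{\|X-g\|_s<r\}$, which has positive $P_0$-probability, we also have $\|X-g\|_t<r$ for $t$ near $s$. By (6.1), $P_0\notin\mathcal L(K^\flat)=\mathcal P$. So $\mathcal P$ is not closed. ∎

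**§ 7. Diffusion type processes.** We close with three equations whose coefficients do not depend on the past. The first two illustrate condition (B).

EXAMPLE 1. Let $dX=U_1\,dB+U_2\,dt$ and $\Gamma=[1,2]\times\{-1,1\}$. The diffusion coefficient is controlled, and Roxin's condition fails. But $K^\flat=[1,4]\times[-1,1]$ is convex. So every lower semi-continuous cost $\Phi\ge0$ has an optimal well-posed feedback.

EXAMPLE 2. Let $dX=U\,dB$ and $\Gamma=\{1,2\}$. Here $K^\flat=\{1,4\}\times\{0\}$ is not convex. Although the equation is uniformly elliptic, Theorems 4 and 5 give a bounded uniformly continuous cost, on a finite time interval, with no optimal control.

The last example shows that the solution of the optimal closed loop equation cannot be required to be strong. It uses Tsirelson's equation [19], in the manner of [20].

EXAMPLE 3. Let $\Gamma=[0,1]$, $x=0$, and
$$dX_1=dB+U\,dt,\qquad dX_2=U\,dt.$$
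Put $t_k=2^{-k}$. For $t\in(t_k,t_{k-1}]$ with $k\ge1$, let $\theta(t,f_1)$ be the fractional part of
$$\frac{f_1(t_k)-f_1(t_{k+1})}{t_k-t_{k+1}}.$$
Let $\Phi$ be the lower semi-continuous envelope of
$$\Phi_0(f)=\sup_{t\le1}\Big|f_2(t)-\int_0^t\theta(r,f_1)\,dr\Big|.$$

The functional $\Phi_0$ is continuous at every path for which none of the above quotients is an integer. For any response, the law of $X_1$ on $[0,1]$ is absolutely continuous with respect to Wiener measure. Hence $\Phi(X)=\Phi_0(X)$ almost surely.

The minimal cost is therefore $0$. It is attained exactly when $X_1$ solves $dX_1=dB+\theta(t,X_1)\,dt$ on $[0,1]$. This equation has a weak solution, but none adapted to $B$ [19]. Thus an optimal well-posed feedback exists, while no optimal response is a strong solution.
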